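\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{\textbf{Theorem}}
\newtheorem{lemma}{\textbf{Lemma}}
\newtheorem{cor}{\textbf{Corollary}}
\newtheorem{definition}{\textbf{Definition}}
\newtheorem{example}{\textbf{Example}}

\renewcommand{\Pr}[1]{\operatorname{\mathbf{Pr}}\left[#1\right]}
\newcommand{\Ex}[1]{\operatorname{\mathbf{E}}\left[#1\right]}
\newcommand{\Var}[1]{\operatorname{\mathbf{Var}}\left[#1\right]}
\newcommand{\e}{\mathrm{e}}

\title{The Asymptotically Optimal Storage, Communication, and Load Trade-off for Two Choices in Torus Cache Networks with Uniform Popularity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study a torus of $n$ servers that receives $n$ random requests, where each server stores $M$ out of $K$ equally popular files. Jafari Siavoshani, Pourmiri and Shariatpanahi showed that for $K=n$ and $M=n^\alpha$, $0<\alpha<1/2$, two nearby random choices give maximum load $\Theta(\log\log n)$, at a communication cost $\Theta(\log n)$ times that of using the nearest replica. For $K=n$ and every $0<\alpha<1$, we give a two-choice strategy that reduces this factor to $1+\epsilon$ in expectation and has maximum load $\log\log n/(2\log\varphi)+O(1)$, where $\varphi$ is the golden ratio.

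More generally, for every budget on the expected cost that is at least $1+\epsilon$ times the nearest replica cost, we determine the least possible maximum load up to a factor $1+o(1)$. This holds whenever $2M\le K\le n^{O(1)}$ and $nM/K$ exceeds every power of $\log n$. The optimum is over all online strategies that draw two candidates per request independently of earlier requests, and the lower bound holds for every uncoded cache placement.
\end{abstract}

\centerline{\textbf{Keywords}}
Cache Networks, Load Balancing, Communication Cost, Power of Two Choices, Lower Bounds.

\section{Introduction}

\subsection{Problem Motivation}
A request in a cache network can only be served where its file is stored. Sending it to the closest such server minimizes traffic but overloads some servers. Comparing two random servers balances the load well \cite{ABKU}, but random servers are far away. Cache size, communication cost and maximum load therefore constrain one another.

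Jafari Siavoshani, Pourmiri and Shariatpanahi \cite{JPS} introduced a model for these three quantities. They asked under which memory and proximity constraints two choices remain effective, and they gave sufficient conditions. This leaves open how much of their additional communication is needed, and what the best load is when caches are small.

\subsection{Problem Setting and Our Contributions}
We use the model of \cite{JPS} with uniform popularity. There are $n$ servers on a torus, each caching $M$ random files from a library of size $K$, and $n$ random requests. The maximum load is $L$, and the average number of hops per request is $C$. Always using the nearest replica has expected cost $C_0=\Theta(\sqrt{K/M})$, which no strategy can improve under this placement.

The main result of \cite{JPS}, their Theorem~4, takes $K=n$ and $M=n^\alpha$ with $0<\alpha<1/2$. It shows that comparing two random replicas within distance $r\ge\sqrt{K/M}\log n$ gives $L=\Theta(\log\log n)$ and $C=\Theta(r)$. We propose a different strategy, which also reads only two loads per request. For $K=n$, every $0<\alpha<1$ and every constant $\epsilon>0$, it achieves
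\[
\Ex{C}\le(1+\epsilon)C_0
\qquad\text{and, with high probability,}\qquad
L\le\frac{\log\log n}{2\log\varphi}+O(1),
\]
where $\varphi=(1+\sqrt5)/2$. With high probability no request travels more than $O(\sqrt{(K/M)\log n})=o(r)$ hops (Corollary~\ref{cor:poly}).

This is one point of a trade-off curve that we determine to first order. Suppose that $2M\le K\le n^{O(1)}$ and $nM/K\ge(\log n)^{\omega(1)}$. Let the budget $c$ satisfy $(1+\epsilon)C_0\le c\le\sqrt n$, and put
\begin{equation}\label{eq:par}
\sigma=\min\{1,M^2/K\},\qquad \lambda=\log(\sigma c^2),\qquad \Lambda=\log(\sigma n).
\end{equation}
Up to a constant factor, $\e^\lambda$ is the expected number of servers within distance $c$ of a given server that share a file with it. Define
\begin{equation}\label{eq:psi}
\Psi=\frac{\log\log n}{2\log\varphi}+\frac12\min_{\lambda\le y\le\Lambda,\ y>0}G(y),
\qquad
G(y)=\frac{y-\lambda}{\log\log n}+\frac{\log n}{y}.
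\end{equation}
We prove that the best maximum load of a two-choice strategy (Definition~\ref{def:two}) with $\Ex{C}\le c$ is $(1+o(1))\Psi$. Theorem~\ref{thm:upper} attains this value with the random placement, and Theorem~\ref{thm:lower} shows that no placement does better. There are two further consequences.
\begin{itemize}
\item Load $O(\log\log n)$ is attainable if and only if $\sigma c^2\ge n^{\Omega(1/\log\log n)}$. Within the above range, this answers Questions~1 and~2 of \cite{JPS} for the best two-choice strategy under an average cost constraint.
\item With constant-size caches, $K=n^{1-\delta}$ and $c=\Theta(C_0)$, the optimal load is $(1+o(1))\sqrt{\log n/\log\log n}$. Using the nearest replica gives $\Theta(\log n)$ here \cite[Theorem~1]{JPS}.
\end{itemize}

\subsection{Related Work}
\emph{Cache networks.} The closest work is \cite{JPS}. The follow-up \cite{Coded} obtains load $O(1)$ at cost $\Theta(\sqrt{K/M})$ by cutting files into $\Theta(\log n)$ coded chunks, so that $\Theta(\log n)$ servers take part in each request. Here, as in \cite{JPS}, one server delivers the whole file.

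\emph{Load versus distance.} Panigrahy et al.\ \cite{Pan} study spatial two-choice policies without a storage constraint. They give empirical evidence that distance-dependent sampling combines low load with short distances.

\emph{Restricted choices.} For balls that choose a random edge of a $\Delta$-regular graph, Kenthapadi and Panigrahy \cite{KP} prove the upper bound $\log_2\log n+O(\log n/\log(\Delta/\log^4n))+O(1)$ and the lower bound $\Omega(\log\log n+\log n/\log(\Delta\log n))$. Hypergraphs are treated in \cite{GMP}, and irregular graphs in \cite{BPSS}. In these works the graph is given and using an edge has no cost. V\"ocking \cite{Voc} showed that two groups of bins with asymmetric tie-breaking give load $\log\log n/(2\log\varphi)+O(1)$. He also proved that if $n$ balls draw pairs of $n$ bins independently from any fixed distribution, then every online rule has load at least $\log\log n/(2\log\varphi)-O(1)$ with high probability.

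Our proofs use several earlier ideas. The Fibonacci recursions in both bounds are V\"ocking's. Counting cycles in a witness graph, and forcing load through a repeated edge, come from \cite{KP}. Our routing tables are a discrete form of the stable allocation of Hoffman, Holroyd and Peres, and Lemma~\ref{lem:table} follows \cite[Proposition~11]{HHP}. Keeping the first choice until it reaches a threshold appears in \cite{ACMR,FG,Tiny}, and the scale $\sqrt{\log n/\log\log n}$ arises in \cite{ACMR,FG} from limits on information. In our setting that scale arises from the communication budget, even for rules that know every load.

Section~\ref{sec:set} fixes the model. Section~\ref{sec:up} presents and analyzes the strategy, Section~\ref{sec:low} proves the matching lower bound, and Section~\ref{sec:end} discusses the scope of the results.

\section{Notation and Problem Setting}\label{sec:set}

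\subsection{Notation}
Logarithms are natural unless a base is shown, and $x^+=\max\{x,0\}$. An event holds with high probability (w.h.p.) if it fails with probability $n^{-\Omega(1)}$. We always take $n$ sufficiently large. The Fibonacci numbers $F_1=F_2=1,F_3=2,\dots$ satisfy $\varphi^{i-2}\le F_i\le\varphi^{i-1}$. The \emph{cycle rank} of a connected multigraph is its number of edges minus its number of vertices plus one. Two parallel edges form a cycle.

Let $V$ be the $\sqrt n\times\sqrt n$ torus, with hop distance $d(\cdot,\cdot)\le\sqrt n$. Let $B_r(u)$ be the ball of radius $r$ around $u$, and let $b_r$ be its size. For an integer $t\ge0$ we have $b_t\le2t^2+2t+1$, with equality if $t<\sqrt n/2$, and $b_t\ge n/4$ otherwise. Hence, for integers $0\le t\le\sqrt n$ and reals $r\ge1$,
\begin{equation}\label{eq:ball}
b_t\ge t^2/4,\qquad b_{2t}\le4b_t,\qquad b_r\le5r^2.
\end{equation}
In particular, for $0<\theta\le1$,
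\begin{equation}\label{eq:sum}
\sum_{0\le t<\sqrt n}\e^{-\theta b_t/16}=O(\theta^{-1/2}).
\end{equation}

\subsection{Problem Setting}
The library is $\{W_1,\dots,W_K\}$. A \emph{placement} stores at most $M$ files at each server, and $S_j$ denotes the set of servers storing $W_j$. In the \emph{random placement}, every server independently draws $M$ files uniformly with replacement. Then $n$ independent requests $(u,j)$ arrive one at a time, each uniform on $V\times\{1,\dots,K\}$. The load of a server is the number of requests assigned to it, and $L$ is the largest final load. The cost $C$ is the average distance between the origin $u$ of a request and its server.

\begin{definition}[Two-Choice Strategy]\label{def:two}
Before the requests arrive, a two-choice strategy fixes for each $(u,j)$ a distribution on $S_j\times S_j$. These distributions may depend on the placement and on random bits. Each request independently draws a pair of \emph{candidates} from its distribution, and is irrevocably assigned to one of them. This last decision may use the whole past.
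\end{definition}

The candidates may coincide. Both strategies of \cite{JPS} are of this form. Throughout the paper we assume, for a constant $\epsilon>0$, that
\begin{equation}\label{eq:ass}
2M\le K\le n^{O(1)},\qquad nM/K\ge(\log n)^{\omega(1)},\qquad(1+\epsilon)C_0\le c\le\sqrt n .
\end{equation}

Write $\rho=\sqrt{K/M}$. Under the random placement a server stores a given file with probability $q=1-(1-1/K)^M$, and $1/(2\rho^2)\le q\le1/\rho^2\le1/2$. Some file is stored nowhere with probability at most $K\e^{-qn}=n^{-\omega(1)}$. We charge $\sqrt n$ hops for a request for such a file, so that
\[
C_0=\sum_{0\le t<\sqrt n}(1-q)^{b_t}.
\]
The terms with $t\le\rho/4$ are at least $1-qb_t\ge1/2$. With \eqref{eq:sum}, this gives $\rho/8\le C_0=O(\rho)$. Since $\sigma\rho^2=\min\{M,K/M\}\ge1$ and $\sigma n\ge nM/K$, we obtain
\begin{equation}\label{eq:basic}
1\le\rho\le8c,\qquad\lambda>-5,\qquad\Lambda=\omega(\log\log n).
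\end{equation}
Finally, put
\[
Y=\sqrt{\log n\log\log n},\qquad T=\frac{Y}{\log\log n}=\frac{\log n}{Y}.
\]
The function $G$ is convex on $(0,\infty)$ with its minimum at $Y$. So the minimum in \eqref{eq:psi} is attained at the point $y^*$ of $[\lambda,\Lambda]$ closest to $Y$. We have $y^*\ge\min\{Y,\Lambda\}=\omega(\log\log n)$, and $\Psi=o(\log n)$.

\section{Two Choices with Reserve Servers}\label{sec:up}

The strategy sets a small fraction of the servers aside as a reserve. A request stays at a nearby ordinary server unless that server already has load $g$. Since this is rare, the reserve candidate can be drawn from a region much wider than the budget $c$. A wider region makes it less likely that the same pair of candidates is drawn many times. The two terms of $G$ are the threshold $g$ and the number of such repetitions.

We first need a version of ``nearest replica'' in which no server is responsible for too many origins.

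\begin{definition}[Routing Table]
The routing table of a set $U\subseteq V$ with capacity $b$ is the partial map $f:V\to U$ built as follows. Examine the pairs $(u,v)\in V\times U$ in order of nondecreasing distance. Set $f(u)=v$ if $f(u)$ is still undefined and $v$ has fewer than $b$ preimages. We put $d(u,f(u))=\infty$ if $f(u)$ remains undefined.
\end{definition}

Let $\kappa\ge8$ be an integer constant, and set
\[
D=4\kappa^2,\qquad g_0=8D+1,\qquad h=\lceil\log_\varphi\log n\rceil+3,\qquad r=\big\lceil\sqrt{\e^{y^*}/\sigma}\,\big\rceil\le\sqrt n .
\]
The values of $\kappa$ and of an integer $g\ge g_0$ are chosen in the proof of Theorem~\ref{thm:upper}.

\begin{definition}[Reserve Strategy]
\leavevmode
\begin{enumerate}
\item \emph{Tables.} Each server is independently labelled \emph{reserve} with probability $1/\kappa$, and \emph{primary} otherwise. Let $\theta_1=(1-1/\kappa)q$ and $\theta_2=q/\kappa$. For each $j$, let $f_j$ be the routing table of the primary servers in $S_j$ with capacity $\lceil\kappa/\theta_1\rceil$. Let $f'_j$ be that of the reserve servers in $S_j$ with capacity $\lceil\kappa/\theta_2\rceil$.
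\item \emph{Candidates.} A request $(u,j)$ draws $z$ uniformly from $B_r(u)$. Its candidates are $f_j(u)$ and $f'_j(z)$.
\item \emph{Assignment.} Label the positive integers as follows. The first $g$ are primary, the next $g_0$ are reserve, and the next $h$ alternate between the two labels. Each later integer gets the label used less often so far, with ties going to primary. Every server has one \emph{slot} for each integer that carries its label. A request takes the free slot with the smallest number at either of its candidates.
\end{enumerate}
The setup is \emph{good} if all tables are defined everywhere and any two distinct servers share at most $6(M^2/K+\log n)$ files. If it is not good, the strategy uses the nearest replica instead.
\end{definition}

Each server fills its slots in increasing order. The assignment therefore depends only on the current loads of the two candidates.

\begin{thm}\label{thm:upper}
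Assume \eqref{eq:ass}, and let $\xi>0$ be a constant. Under the random placement, the reserve strategy with suitable $\kappa$ and $g$ satisfies $\Ex{C}\le c$, and $L\le(1+\xi)\Psi$ w.h.p.
\end{thm}

The proof uses three lemmas. The first bounds the distances in a routing table.

\begin{lemma}\label{lem:table}
Let $U$ contain each server independently with probability $\theta$, and let $f$ be its routing table with capacity $\lceil\kappa/\theta\rceil$. For every $u$ and every integer $0\le t\le\sqrt n$,
\[
\Pr{d(u,f(u))>t}\le\e^{-\theta b_t/8}.
\]
If $\theta b_t<\kappa/4$, this probability is at most $(1-\theta)^{b_t}$.
\end{lemma}

\begin{proof}
Suppose that $d(u,f(u))>t$. Then each $v\in U\cap B_t(u)$ was full when $(u,v)$ was examined. Its preimages are within distance $t$ of $v$, so they lie in $B_{2t}(u)$. By \eqref{eq:ball},
\[
|U\cap B_t(u)|\le4\theta b_t/\kappa .
\]
The right side is at most half the mean of the left side, so \eqref{eq:ch} in the appendix gives the first bound. If $\theta b_t<\kappa/4$, the inequality forces $U\cap B_t(u)=\emptyset$, which gives the second.
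\end{proof}

\begin{lemma}\label{lem:good}
The setup is good with probability $1-O(n^{-2})$. Given a good setup, a request has any given server as a candidate with probability at most $D/n$. It has any given pair of candidates with probability at most $\gamma/n$, where $\gamma=48D^2\e^{-y^*}\log n$.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:table} with $t=\sqrt n$, some table entry is undefined with probability at most $2nK\e^{-\theta_2n/8}=n^{-\omega(1)}$. Given the cache of one server, the number of files it shares with another is stochastically dominated by $\mathrm{Bin}(M,M/K)$. By \eqref{eq:ch}, it exceeds $6(M^2/K+\log n)$ with probability at most $2^{-6\log n}\le n^{-4}$. A union bound proves the first statement.

Both capacities are at most $2\kappa^2/q\le D\rho^2$. Each of $u$ and $z$ is uniform on $V$ and independent of $j$. So a given server is a candidate with probability at most $(M/K)D\rho^2/n=D/n$.

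Two servers share at most $12M^2\log n/(\sigma K)$ files. Given $(u,j)$, the second candidate takes any given value with probability at most $D\rho^2/b_r$. Hence a given pair has probability at most
\[
\frac{12M^2\log n}{\sigma K}\cdot\frac1K\cdot\frac{D\rho^2}{n}\cdot\frac{D\rho^2}{b_r}
=\frac{12D^2\log n}{n\sigma b_r}\le\frac\gamma n,
\]
because $\sigma b_r\ge\sigma r^2/4\ge\e^{y^*}/4$.
\end{proof}

\begin{lemma}\label{lem:load}
Let $\xi>0$ be a constant and $p=\lceil(1+\xi)\log n/y^*\rceil$. Given a good setup, w.h.p.\ no request takes a slot numbered above $g+g_0+h+p$.
\end{lemma}

\begin{proof}
Let $H$ be the multigraph on $V$ with one edge for each request, joining its two candidates. The edges are independent. We first show that w.h.p.\ $H$ contains neither of the following.
\begin{itemize}
\item[(a)] A tree with $\lceil\log n\rceil$ vertices, all of final load at least $g_0$.
\item[(b)] A connected subgraph of radius at most $h+2$ and cycle rank at least $p$.
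\end{itemize}

A tree with $k$ vertices is specified by an ordered rooted shape, a root, and a request and a new endpoint for each successive edge. There are at most $4^k$ shapes. By Lemma~\ref{lem:good}, summing over the request and the endpoint contributes a factor of at most $D$ per edge. So the probabilities of all these specifications add up to at most $n(4D)^k$.

In (a), with $k=\lceil\log n\rceil$, at least $8Dk$ requests other than the tree edges have a candidate in the tree. Thus (a) has probability at most
\[
n(4D)^k\binom{n}{8Dk}\Big(\frac{kD}{n}\Big)^{8Dk}
\le n\big(4D(\e/8)^{8D}\big)^k\le n\e^{-2k}\le\frac1n .
\]

In (b), take a breadth-first spanning tree from a center, and $p$ edges outside it. Keep only these edges and the tree paths from the center to their endpoints. This leaves a tree with at most $k_1=2p(h+2)+1$ vertices and $p$ additional edges. Each additional edge contributes a factor of at most $k_1^2\gamma$. Since $1\le p\le\log n$ and $y^*=\omega(\log\log n)$, the probability of (b) is at most
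\[
k_1\,n(4D)^{k_1}(k_1^2\gamma)^p\le n\exp\big(-p(y^*-O(\log\log n))\big)\le n^{-\xi/2}.
\]

Assume from now on that neither structure occurs, and write $g'=g+g_0$. For $1\le i\le h$ and a server $x$ whose slot $g'+i$ is occupied, we define a witness graph $Q(x,i)\subseteq H$. If $i\le2$, it is the single vertex $x$. If $i\ge3$, let $e=\{x,x'\}$ be the request in that slot. When $e$ arrived, slot $g'+i-1$ of $x'$ and slot $g'+i-2$ of $x$ were occupied, and we set
\[
Q(x,i)=\{e\}\cup Q(x',i-1)\cup Q(x,i-2).
\]
By induction, $Q(x,i)$ is connected, and its vertices are within distance $i$ of $x$ in $Q(x,i)$ and have load at least $g_0$. Its edges occupy slots numbered at most $g'+i$. In particular, $e$ belongs to neither of the two smaller graphs. If $Q(x,i)$ has no cycle, those two graphs are therefore vertex-disjoint, and by induction $Q(x,i)$ has at least $F_i$ vertices. Since $F_{h-1}\ge\log n$ and (a) does not occur, every witness graph with $i\in\{h-1,h\}$ contains a cycle.

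Now suppose that a request $e_0=\{v,w\}$ takes a slot above $g'+h+p$. For $1\le k\le p$, slot $g'+h+k$ of $v$ or of $w$ is then occupied by a request $e_k$. Let $x_k$ be the candidate to which $e_k$ was not assigned. It owns one of the slots $g'+h-1$ and $g'+h$, and that slot is occupied. Let $Q_k$ be the corresponding witness graph. Comparing slot numbers shows that $e_0,\dots,e_p$ are distinct and lie in none of $Q_1,\dots,Q_p$.

Let $H_0$ consist of the edge $e_0$, and let $H_k=H_{k-1}\cup Q_k\cup\{e_k\}$. Each step raises the cycle rank. Indeed, if $Q_k$ is vertex-disjoint from $H_{k-1}$, it brings its own cycle. Otherwise $H_{k-1}\cup Q_k$ is connected and contains both ends of the new edge $e_k$. So $H_p$ has cycle rank at least $p$, and all its vertices are within distance $h+2$ of $v$ in $H_p$. This is a structure of type (b), a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
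\textbf{Communication cost.}
Since $q\le2\theta_1$ and $\theta_1\le1/2$, for every $b\ge1$ we have
\[
(1-\theta_1)^b-(1-q)^b\le\frac q\kappa\,b(1-\theta_1)^{b-1}\le\frac4\kappa\,\theta_1b\,\e^{-\theta_1b}\le\frac4\kappa\,\e^{-\theta_1b/2}.
\]
Use this with the second bound of Lemma~\ref{lem:table} when $\theta_1b_t<\kappa/4$, and use the first bound otherwise. In both cases
\[
\Pr{d(u,f_j(u))>t}\le(1-q)^{b_t}+\big(4/\kappa+\e^{-\kappa/64}\big)\e^{-\theta_1b_t/16}.
\]
Summing over $t<\sqrt n$ with \eqref{eq:sum}, the expectation of $d(u,f_j(u))$ restricted to good setups is at most $C_0+O(\rho/\kappa)$. In the same way, that of $d(z,f'_j(z))$ is $O(\sqrt\kappa\rho)$.

A request uses its reserve candidate only if $g$ earlier requests had the same primary candidate. Given a good setup and the values $(u,j,z)$ of this request, that has probability at most $\binom ng(D/n)^g\le D^g/g!$. The request then travels at most $r+d(z,f'_j(z))$ hops, where $r\le1+c\,\e^{(y^*-\lambda)/2}$. Setups that are not good contribute $O(n^{-3/2})$. By \eqref{eq:basic},
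\begin{equation}\label{eq:cost}
\Ex{C}\le C_0+c\cdot O\Big(\frac1\kappa+\sqrt\kappa\,\e^{(y^*-\lambda)/2}\frac{D^g}{g!}+n^{-3/2}\Big),
\end{equation}
with an absolute implied constant. Since $c-C_0\ge c\epsilon/(1+\epsilon)$, it suffices to make the terms in parentheses small in terms of $\epsilon$. We first fix a large constant $\kappa$, and then choose $g$.
\begin{itemize}
\item If $y^*=\lambda$, a sufficiently large constant $g$ works.
\item If $y^*>\lambda$, then $y^*\le Y$ and $y^*-\lambda\le Y+5$. Take $g=\lceil(y^*-\lambda)/\log\log n+\xi T\rceil$. Then $\log g\ge(1/2-o(1))\log\log n$, so
\[
\log\frac{g!}{D^g}\ge g\log\frac{g}{\e D}\ge\Big(\frac12-o(1)\Big)(y^*-\lambda+\xi Y)\ge\frac{y^*-\lambda}{2}+\frac{\xi Y}{4}.
\]
The middle term in \eqref{eq:cost} therefore tends to zero.
\end{itemize}
In both cases $\Ex{C}\le c$.

\textbf{Maximum load.}
Let $N=g+g_0+h+p$. Among the first $N$ integers, each label occurs at most $\max\{g+\lceil h/2\rceil,\lceil N/2\rceil\}$ times. In the first case above $g=O(1)$. In the second case $T\le\log n/y^*$, and so $g\le(1+\xi)T+2\le p+2$. Hence Lemmas~\ref{lem:good} and~\ref{lem:load} give, w.h.p.,
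\begin{equation}\label{eq:L}
L\le\frac{g+h+p}{2}+O(1)\le\Psi+\xi\,\frac{\log n}{y^*}+O(1).
\end{equation}
As $\log n/y^*\le2\Psi$ and $\Psi\to\infty$, this is at most $(1+3\xi)\Psi$. Replacing $\xi$ by $\xi/3$ completes the proof.
\end{proof}

We now specialize to a range that contains the one in \cite[Theorem~4]{JPS}.

\begin{cor}\label{cor:poly}
Let $K=n$ and $M=n^\alpha$, and let $0<\alpha<1$ and $\epsilon>0$ be constants. Under the random placement, the reserve strategy achieves $\Ex{C}\le(1+\epsilon)C_0$. W.h.p.\ it also satisfies
\[
L\le\frac{\log\log n}{2\log\varphi}+O(1),
\]
and all candidates are within $O(\sqrt{(K/M)\log n})$ hops of the origin of their request. The implied constants depend on $\alpha$ and $\epsilon$.
\end{cor}

\begin{proof}
Take $c=(1+\epsilon)C_0$. Then $\lambda=\min\{\alpha,1-\alpha\}\log n+O(1)>Y$, so $y^*=\lambda$. Thus $g,p=O(1)$, and \eqref{eq:L} bounds the load. Also $r=O(\rho)$. By Lemma~\ref{lem:table} and a union bound, w.h.p.\ all $2nK$ table entries are at distance $O(\rho\sqrt{\log n})$.
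\end{proof}

By V\"ocking's lower bound, quoted in the introduction, this load is optimal among two-choice strategies up to the additive constant, even with unlimited communication.

\section{A Lower Bound for All Two-Choice Strategies}\label{sec:low}

We next show that neither another two-choice strategy nor a carefully designed placement improves on $\Psi$. The number $C_0$ in \eqref{eq:ass} still refers to the random placement.

\begin{thm}\label{thm:lower}
Assume \eqref{eq:ass}, and let $\xi>0$ be a constant. For every placement that stores each file somewhere, and every two-choice strategy, w.h.p.
\[
C>c\log n\qquad\text{or}\qquad L\ge(1-\xi)\Psi .
\]
The probability bound is uniform over placements and strategies. In particular, if $\Ex{C}\le c$, under such a placement or under the random placement, then $L\ge(1-\xi)\Psi$ with probability $1-o(1)$.
\end{thm}

The first half of the requests will create many candidate pairs with a large total load. In the second half, one of these pairs will be drawn many times. We use the following occupancy estimate in both halves.

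\begin{lemma}\label{lem:occ}
Throw $m$ independent, identically distributed balls. Consider disjoint boxes, each of probability at least $\tau$, whose total probability is at least $a>0$. Let $N_x$ be the number of balls in box $x$. For $1\le k\le m$ and $0<m\tau\le1/2$, put
\[
Z=\sum_x(N_x-k+1)^+,\qquad z_0=\frac{a}{2\tau}\Big(\frac{m\tau}{k}\Big)^k .
\]
Then $\Pr{Z<z_0/2}\le4k/z_0$.
\end{lemma}

\begin{proof}
Let $\psi(t)=\Ex{(\mathrm{Bin}(m,t)-k+1)^+}$. Its second derivative is $m(m-1)$ times an average of second differences of a convex sequence, so $\psi$ is convex. As $\psi(0)=0$, we have $\psi(t)\ge t\psi(\tau)/\tau$ for $t\ge\tau$. Moreover,
\[
\psi(\tau)\ge\binom mk\tau^k(1-\tau)^m\ge\frac12\Big(\frac{m\tau}{k}\Big)^k .
\]
Summing over the boxes gives $\Ex{Z}\ge z_0$.

Deleting a ball lowers $Z$ by one if the ball lies in a box with $N_x\ge k$, and otherwise changes nothing. Such a box has $N_x\le k(N_x-k+1)$, so there are at most $kZ$ such balls. By \eqref{eq:es}, $\Var{Z}\le k\Ex{Z}$. Chebyshev's inequality finishes the proof.
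\end{proof}

Fix the placement and the candidate distributions, and assume $\xi<1/4$. Write the candidates of a request with origin $u$ as an ordered pair $(v,w)$ with $d(u,v)\le d(u,w)$. Put
\[
I=\lceil3/\xi\rceil,\qquad\theta=\frac1{3(I+1)},\qquad r_i=c\,\e^{i\xi Y/2}.
\]
A request has \emph{class} $0$ if $d(u,w)\le r_2$, and class $I$ if $d(u,w)>r_{I+1}$. For $0<i<I$, it has class $i$ if $r_{i+1}<d(u,w)\le r_{i+2}$. Fix a class $i$ that has probability at least $3\theta$. Let $R=\min\{\sqrt n,r_{i+2}\}$ if $i<I$, and $R=\sqrt n$ if $i=I$. Both candidates of a request in this class lie in $B_R(u)$. Set $y=\log(\sigma R^2)$. By \eqref{eq:basic}, $R\ge1$, $\lambda\le y\le\Lambda$ and $y=\omega(\log\log n)$.

\begin{lemma}\label{lem:mark}
One can \emph{mark} some requests of class $i$, by a fixed rule depending only on $(u,j,v,w)$, so that the following holds. Let $\mu(v,w)$ be the probability that a request is marked and has the pair $(v,w)$. Then $\mu(V\times V)\ge\theta$, and every nonzero value of $\mu$ is at least $\tau=\theta^2\e^{-y}/(45n)$.
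\end{lemma}

\begin{proof}
For every placement, the mean of $|S_j\cap B_{3R}(u)|$ is at most $b_{3R}M/K\le45R^2M/K$. Discard the requests for which this number exceeds $45R^2M/(\theta K)$. By Markov's inequality, they have probability at most $\theta$.

Fix $v$. If a remaining request $(u,j)$ has the pair $(v,w)$, then $W_j$ is one of the at most $M$ files at $v$, and
\[
w\in S_j\cap B_{2R}(v)\subseteq S_j\cap B_{3R}(u).
\]
So the number of possible $w$ is at most $\min\{20R^2,45R^2M^2/(\theta K)\}\le45\e^y/\theta$. Now discard all pairs whose remaining probability is below $\tau$. This loses at most another $\theta$. Mark what is left.
\end{proof}

Let $m=\lfloor n/2\rfloor$, and define
\[
s=\begin{cases}\lfloor(1-\xi)\log_\varphi\log n\rfloor,& i=0,\\ \lfloor i\xi T\rfloor,& i\ge1.\end{cases}
\]

\begin{lemma}\label{lem:half}
W.h.p., at least one of the following holds after $m$ requests.
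\begin{itemize}
\item[(a)] Some load exceeds $\log n$, or the requests have travelled more than $nc\log n$ hops in total.
\item[(b)] The pairs $(v,w)$ whose two loads add up to at least $s$ have $\mu$-measure at least $n^{-o(1)}$.
\end{itemize}
\end{lemma}

\begin{proof}
\textbf{Case $i\ge1$.} Here the far candidate is too expensive to be used often. Let $V_1$ be the set of $v$ with $\mu(\{v\}\times V)\ge\theta/(2n)$, so that $\mu(V_1\times V)\ge\theta/2$. Let $N_v$ count the marked requests among the first $m$ whose near candidate is $v$. We have $1\le s=O(T)=o(\sqrt{\log n})$, and so
\[
\frac14\Big(\frac{\theta}{6s}\Big)^s\ge(\log n)^{-s/2}\ge\zeta,
\qquad\text{where }\zeta=\e^{-i\xi Y/2}=n^{-o(1)}.
\]
Lemma~\ref{lem:occ}, with the boxes $V_1$ and $k=s$, shows that w.h.p.
\[
\sum_{v\in V_1}(N_v-s+1)^+\ge\zeta n .
\]
Suppose that (a) fails. Then at most $nc\log n/r_{i+1}\le\zeta n/2$ marked requests were sent to their far candidate. Writing $X_v$ for the load of $v$, we get $\sum_{v\in V_1}(X_v-s+1)^+\ge\zeta n/2$. Each term is at most $\log n$, so at least $\zeta n/(2\log n)$ servers in $V_1$ have load at least $s$. The pairs that start at these servers have measure at least $\theta\zeta/(4\log n)=n^{-o(1)}$.

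\textbf{Case $i=0$.} We use $s$ phases of $m'=\lfloor m/s\rfloor$ requests, and stop if a load exceeds $\log n$. After $k$ phases we will have nonempty sets $A,B\subseteq V$ such that the least load in $A$ plus the least load in $B$ is at least $k$, and
\begin{equation}\label{eq:inv}
\nu:=\mu(A\times B)\ge\theta\,4^{-k}\,|A||B|/n^2 .
\end{equation}
For $k=0$ take $A=B=V$. For the next phase, let
\[
A^*=\Big\{v\in A:\mu(\{v\}\times B)\ge\frac{\nu}{4|A|}\Big\},\qquad
B^*=\Big\{w\in B:\mu(A\times\{w\})\ge\frac{\nu}{4|B|}\Big\}.
\]
Then $\mu(A^*\times B^*)\ge\nu/2$. By \eqref{eq:ch}, except with conditional probability $\e^{-m'\nu/16}$, at least $m'\nu/4$ requests of the phase have their pair in $A^*\times B^*$. One of the two sets receives at least half of them. By symmetry, suppose it is $A^*$, and let $A'$ be the set of its servers that receive a request in this phase. Replacing $A$ by $A'$ raises the least load by at least one. It also gives \eqref{eq:inv} for $k+1$, since $\mu(A'\times B)\ge|A'|\nu/(4|A|)$.

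It remains to bound the sizes of the sets. Loads are at most $\log n$, and $4^s\le(\log n)^3$, so
\[
\frac{|A'|}{n}\ge\frac{m'\nu}{8n\log n}\ge(\log n)^{-5}\,\frac{|A||B|}{n^2}.
\]
With $x(A)=\log(n(\log n)^5/|A|)$, this says that $x(A')\le x(A)+x(B)$. Both values start at $5\log\log n$. By induction, after $k$ phases the smaller is at most $5F_{k+1}\log\log n$ and the larger is at most $5F_{k+2}\log\log n$. For $k\le s$ these bounds are $O((\log n)^{1-\xi}\log\log n)=o(\log n)$. Hence $\nu\ge n^{-o(1)}$ throughout. All phases therefore succeed w.h.p., and the final set $A\times B$ establishes (b).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Alternative (a) of Lemma~\ref{lem:half} gives the conclusion, since $\Psi=o(\log n)$. Condition on a history of the first $m$ requests for which (b) holds. Let $p=\lfloor(1-\xi)\log n/y\rfloor$. If $p\ge1$, apply Lemma~\ref{lem:occ} to the next $m$ requests with $k=p$. The boxes are the pairs in (b) of positive measure, and $\tau$ is given by Lemma~\ref{lem:mark}. Since $y=\omega(\log\log n)$,
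\[
z_0\ge n^{1-o(1)}\big(\e^{-y}/\log^2n\big)^p\ge n^{\xi-o(1)}.
\]
So w.h.p.\ one of these pairs is drawn at least $p$ times. Each such request raises the sum of its two loads, and therefore
\[
2L\ge s+p .
\]
This also holds if $p=0$. In both cases of the definition of $s$ we have $s\ge(1-\xi)(\log_\varphi\log n+i\xi T)-1$, because $T=\omega(\log\log n)$. Thus
\begin{equation}\label{eq:low}
2L\ge(1-\xi)\Big(\log_\varphi\log n+i\xi T+\frac{\log n}{y}\Big)-2 .
\end{equation}

We claim that $J:=i\xi T+\log n/y$ is at least $(1-2\xi)G(y^*)$. For $i<I$ we have $y-\lambda\le(i+2)\xi Y$. There are three cases.
\begin{itemize}
\item $i<I$ and $y\le Y$. Then $T\le\log n/y\le G(y)$, so $J\ge G(y)-2\xi T\ge(1-2\xi)G(y)$.
\item $i<I$ and $y>Y$. Let $y'=\max\{\lambda,y-2\xi Y\}\in[\lambda,\Lambda]$. Then $y'-\lambda\le i\xi Y$ and $y'\ge(1-2\xi)y$, so $J\ge(1-2\xi)G(y')$.
\item $i=I$. Then $J\ge3T+\log n/\Lambda$. Since $y^*-\lambda\le Y+5$ and $y^*\ge\min\{Y,\Lambda\}$, we have $G(y^*)\le2T+1+\log n/\Lambda\le J$.
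\end{itemize}
The claim follows because $y^*$ minimizes $G$. Now \eqref{eq:low} gives $L\ge(1-3\xi)\Psi-1\ge(1-4\xi)\Psi$, and we replace $\xi$ by $\xi/4$.

None of the estimates depends on the placement or on the strategy, so the bound may be averaged over both. The last statement of the theorem follows since $\Ex{C}\le c$ implies $\Pr{C>c\log n}\le1/\log n$.
\end{proof}

\begin{cor}
Under \eqref{eq:ass}, a two-choice strategy with $\Ex{C}\le c$ and $L=O(\log\log n)$ w.h.p.\ exists if and only if
\[
\min\{1,M^2/K\}\,c^2\ge n^{\Omega(1/\log\log n)}.
\]
For $c=\Theta(C_0)$, the condition reads $\min\{M,K/M\}\ge n^{\Omega(1/\log\log n)}$.
\end{cor}

\begin{proof}
By Theorems~\ref{thm:upper} and~\ref{thm:lower}, such a strategy exists exactly when $G(y^*)=O(\log\log n)$. If $\lambda\le Y$, then $G(y^*)\ge T=\omega(\log\log n)$. Otherwise $G(y^*)=\log n/\lambda$.
\end{proof}

\begin{example}[$nM/K\ge n^\delta$ for a constant $\delta>0$]
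Here $\Lambda>Y$, and \eqref{eq:psi} becomes
\[
\Psi=\frac{\log\log n}{2\log\varphi}+
\begin{cases}
\sqrt{\dfrac{\log n}{\log\log n}}-\dfrac{\lambda}{2\log\log n},&\lambda\le\sqrt{\log n\log\log n},\\[3mm]
\dfrac{\log n}{2\lambda},&\lambda\ge\sqrt{\log n\log\log n}.
\end{cases}
\]
For $M=O(1)$ and $c=\Theta(C_0)$ we have $\lambda=O(1)$, and the optimal load is $(1+o(1))\sqrt{\log n/\log\log n}$.
\end{example}

\section{Discussion and Concluding Remarks}\label{sec:end}

When files have polynomially many replicas, storage and communication affect the first-order optimal load only through $\min\{1,M^2/K\}\,c^2$. For $M\le\sqrt K$, enlarging the caches by some factor is therefore as useful as enlarging the budget by the same factor. The random placement is asymptotically optimal throughout the range \eqref{eq:ass}.

The routing tables depend only on the caches and the labels, so they can be computed in the placement phase. During delivery, a request needs two table lookups and two load queries, and the queries can be sent in parallel. Theorem~\ref{thm:lower} shows that knowing all other loads at the moment of assignment would not change the leading term.

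The results are asymptotic, and we have not optimized the additive constants. The cost guarantee holds in expectation, while the load guarantee holds w.h.p. We have treated $n$ requests on a torus with uniform popularity. The lower bound does not cover coded placements, more than two candidates, or candidates that depend on earlier requests. Determining the trade-off for Zipf popularity, or for many more than $n$ requests, remains open.

\appendices
\section{Some Tail Bounds}

\emph{Chernoff bounds} \cite[Chapter~4]{MU}. A binomial random variable $X$ satisfies
\begin{equation}\label{eq:ch}
\Pr{X\le\Ex{X}/2}\le\e^{-\Ex{X}/8},
\qquad
\Pr{X\ge x}\le2^{-x}\quad\text{for }x\ge6\Ex{X}.
\end{equation}

\emph{Efron--Stein inequality} \cite[Chapter~3]{BLM}. Let $Z$ be a bounded function of $m$ independent random variables. For each $t$, let $Z_t$ be a bounded function of all these variables except the $t$-th. Then
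\begin{equation}\label{eq:es}
\Var{Z}\le\sum_{t=1}^m\Ex{(Z-Z_t)^2}.
\end{equation}

\end{document}
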